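# A four-vector extrapolation algorithm for PageRank that competes with all pseudospectrally bounded Krylov polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrestarted Arnoldi-type methods store one long vector per step, and restarting can slow them down badly. Wu and Wei proposed to recover speed within four long vectors by extrapolating with Ritz values. Their convergence bounds assume exact eigenvalues and a diagonalizable matrix. We give a randomized extrapolation algorithm that stores four complex vectors of length $n$ and applies to every system $Mx=b$, scaled so that $\|M\|_2\le1$ and $\|b\|_2=1$. Given $k$, $\delta$ and $\varphi$, it uses fewer than $4k$ products with $M$ and none with the transpose. With probability at least $1-\varphi$, its residual norm is at most $\delta$ plus twice the best one attained by a residual polynomial of degree at most $k$ that is bounded by $1/\delta$ on the $\delta$-pseudospectrum. This holds under worst-case rounding errors in the long vectors, with words of $O(\log^2k\,\log(nk/(\delta\varphi)))$ bits. The auxiliary scalar computations, whose size is polynomial in $k$, $1/\varphi$ and $\log(n/\delta)$, are assumed exact. The result applies to every Google matrix, whatever its Jordan structure.

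*MSC:* 65F10, 65F15, 65G50, 65C40

*Keywords:* PageRank, Krylov subspace, Extrapolation, Newton basis, Pseudospectrum, Sketching

## 1. Introduction

The PageRank vector [1] is the stationary distribution of the Google matrix

$$A=\alpha P+(1-\alpha)ve^T,\qquad 0<\alpha<1. \tag{1.1}$$

Here $P$ is a column-stochastic link matrix of order $n$, $v$ is a probability vector, and $e$ is the vector of ones. When the damping factor $\alpha$ is near 1, the power method can be slow. Remedies include quadratic extrapolation [2], the Arnoldi-type algorithm [3] and the Power-Arnoldi algorithm [4].

Storage limits all such methods. The unrestarted Arnoldi process searches the whole Krylov subspace, but $k$ steps need $k+1$ vectors of length $n$ and $O(nk^2)$ operations. Wu and Wei [5] kept only four vectors and tried to make up for the small subspace by extrapolating with Ritz values. They asked how accurate these values must be in the worst case, and what can be said when $A$ is not diagonalizable. Behind both questions lies a more general one: how much of the convergence of an unrestarted method can be had with four vectors?

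We show that, up to constant factors, four vectors suffice to match every residual polynomial that tolerates small perturbations of the data. Theorem 2 gives

$$\|b-Mx\|_2\le 2\min_p\|p(M)b\|_2+\delta \tag{1.2}$$

after fewer than $4k$ products with $M$, where $\|M\|_2\le1$ and $\|b\|_2=1$. The minimum is over polynomials of degree at most $k$ with $p(0)=1$ and $|p|\le1/\delta$ on the $\delta$-pseudospectrum of $M$. The algorithm is randomized and is given no other spectral information. The number of products does not depend on $\delta$, and the word length is polylogarithmic. Rounding errors are allowed in all operations on long vectors, while the small auxiliary problems are assumed to be solved exactly.

Let us compare this with earlier work. By the Faber–Manteuffel theorem [6], exactly optimal short recurrences exist only for special matrices. For symmetric matrices, Greenbaum [7] showed that the Lanczos recurrence in finite precision acts as if each eigenvalue were a tiny cluster; see also [8]. Bound (1.2) is a guarantee of this kind for arbitrary matrices.

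Hybrid methods [9] learn a polynomial from Arnoldi data and reuse it, without a guarantee like (1.2). Newton bases with Leja-ordered shifts were developed in [10,11]. When the relevant set is known, Leja points have subexponential Lebesgue constants in general [12], and polynomial ones on finite unions of intervals [13]. Stable orderings of Chebyshev shifts on an interval go back to [14].

The closest algorithms are sketched GMRES [15] and two-pass sketched methods [16]. They generate a nonorthogonal basis and solve a small problem using short random images of its vectors. A two-pass method then regenerates the basis to form the answer. We use this scheme, and in exact arithmetic it works with any shifts. The difficulty is that the basis may become exponentially ill-conditioned, which still limits such methods [17]. Compensating by precision can take a number of bits proportional to $k$, which cancels the saving in storage.

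Our contribution is a choice of shifts that overcomes this difficulty for every matrix. It has two parts.

1. Every bounded planar set that is a union of small discs has a Newton basis with quasi-polynomial condition number. The proof combines recursive halving [20], the Beck–Fiala theorem [18] and multipole expansions [19].
2. A suitable set can be learned by repeatedly doubling the degree, using only the sketches. We use sublevel sets of a Christoffel kernel, a known device for estimating supports [21].

Section 2 describes the class of polynomials and the arithmetic model. Section 3 presents the extrapolation procedure, the main algorithm and its analysis. Section 4 treats PageRank, and Section 5 lists open questions.

Throughout, $\|\cdot\|$ is the 2-norm, $\mathbb P_m$ is the space of polynomials of degree at most $m$, and $\|p\|_K=\sup_{z\in K}|p(z)|$. We write $D(r)=\{z:|z|\le r\}$. Sums of sets are Minkowski sums. The letter $C$ denotes absolute constants.

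## 2. Krylov subspace methods with few vectors

Let $M\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$ satisfy $\|M\|\le1$ and $\|b\|=1$. An approximation $x=s(M)b$ with $s\in\mathbb P_{k-1}$ has residual $p(M)b$, where $p(z)=1-zs(z)$. Unrestarted GMRES minimizes the norm of this residual.

The $\delta$-pseudospectrum

$$\Lambda_\delta=\Lambda_\delta(M)=\{z:\sigma_{\min}(M-zI)\le\delta\}$$

is the set of eigenvalues of all $M+E$ with $\|E\|\le\delta$ [22]. It satisfies $\Lambda_\delta\subset D(1+\delta)$ and $\Lambda_\delta+D(r)\subset\Lambda_{\delta+r}$.

For $0<\delta\le1$, call $p\in\mathbb P_k$ *admissible* if $p(0)=1$ and $\|p\|_{\Lambda_\delta}\le1/\delta$. Define

$$\gamma_k(\delta)=\min\{\|p(M)b\|:\ p\text{ admissible}\}. \tag{2.1}$$

An admissible polynomial need not be small on the pseudospectrum. Thus (2.1) reflects the particular vector $b$ as well as the matrix. The next proposition explains the restriction.

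**Proposition 1.** *(i) Let $p\in\mathbb P_k$ and $p(0)=1$. If $\|p(M+E)(b+f)\|\le1$ whenever $\|E\|,\|f\|\le\delta$, then $p$ is admissible.*

*(ii) Let $\gamma\le1$. Suppose that $k$ steps of exact unrestarted GMRES, started from zero, give a residual norm at most $\gamma$ for every system*

$$(I_{k+2}\otimes M+E)x=e_1\otimes b+f,\qquad \|E\|,\|f\|\le\delta .$$

*Then $\gamma_k(\delta/(k+1))\le\gamma$.*

**Proof.** (i) For $z\in\Lambda_\delta$, choose $\|E\|\le\delta$ and a unit vector $w$ with $(M+E)w=zw$. Taking $f=\pm\delta w$ and subtracting gives $2\delta|p(z)|\le2$.

(ii) Choose $z_0,\dots,z_k\in\Lambda_\delta$ to maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by 1 on $\Lambda_\delta$. Choose $\|E_i\|\le\delta$ and unit vectors $w_i$ with $(M+E_i)w_i=z_iw_i$. Set

$$E=\operatorname{diag}(0,E_0,\dots,E_k),\qquad f=\delta(k+1)^{-1/2}(0;w_0;\dots;w_k).$$

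The GMRES polynomial $p$ for this system satisfies

$$\|p(M)b\|^2+\frac{\delta^2}{k+1}\sum_i|p(z_i)|^2\le\gamma^2 .$$

Hence $\|p(M)b\|\le\gamma$ and $\|p\|_{\Lambda_\delta}\le\sum_i|p(z_i)|\le(k+1)/\delta$. $\square$

**Remark 1.** Part (ii) is analogous to the enlarged matrix in [7]. Exact GMRES on $M$ itself can do better than (2.1). Its polynomial may be tiny at an isolated eigenvalue and enormous very close to it. We do not claim to reproduce that behavior.

**The arithmetic model.** A *long vector* is an element of $\mathbb C^n$. Let $u$ be the working accuracy.

- The product $Mw$ and the sketch $Sw$ defined below are computed with errors of norm at most $u\|w\|$.
- A combination $aw+a'w'$ is computed with an error of norm at most $u(|a|\|w\|+|a'|\|w'\|)$. It may overwrite an argument.
- A starting vector $w$ is stored with an error of norm at most $u\|w\|$.

These errors are otherwise arbitrary and may depend on the random choices of the algorithm. Ordinary floating-point arithmetic with $\log_2(1/u)+O(\log n)$ bits meets these conditions, barring overflow and underflow. The remaining scalar computations, including the extraction of roots of univariate polynomials, are taken to be exact. They see the long vectors only through the computed sketches.

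**The sketch.** Let $S$ have one nonzero entry, $\pm1$, in each column. The row positions are uniform and pairwise independent. The signs are uniform, four-wise independent and independent of the positions. Such a matrix is generated from short hash seeds, is applied in $O(n)$ operations, and satisfies $\|S\|\le\sqrt n$.

By [23], for any fixed real subspace of dimension $d$, $O(d^2/\varphi)$ rows suffice to ensure

$$\tfrac34\|w\|\le\|Sw\|\le\tfrac54\|w\| \tag{2.2}$$

on that subspace, with probability at least $1-\varphi/3$. A complex subspace is handled through the span of its real and imaginary parts. We take $d=4k+4$.

## 3. A four-vector extrapolation algorithm

### 3.1. An extrapolation procedure based on balanced shifts

Given shifts $\theta_1,\dots,\theta_m$ and a scale $c>0$, put

$$q_0=1,\qquad q_i(z)=q_{i-1}(z)(z-\theta_i)/c .$$

Every $p\in\mathbb P_m$ has a unique expansion $p=\sum_{i=0}^my_iq_i$. We denote its coefficient vector by $y(p)$.

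**Algorithm 1** (*An extrapolation sweep from $w$*).

1. Set $v_0=w$ and record $Sv_0$.
2. For $i=1,\dots,m$, compute $v_i=(Mv_{i-1}-\theta_iv_{i-1})/c$, record $Sv_i$, and discard $v_{i-1}$.
3. Return the matrix $Y$ of recorded sketches.

The sweep needs two long vectors. Two consecutive steps, with Ritz values as shifts, have the form of the extrapolation formula in [5]. A long sweep is stable only if the shifts are well ordered, and the following lemma supplies the order.

**Lemma 1.** *Let $X\subset D(3)$ have even cardinality, and let $0<t\le1/2$. Then $X$ can be split into sets $X_+$ and $X_-$ of equal size such that*

$$\Big|\sum_{x\in X_+}\log|z-x|-\sum_{x\in X_-}\log|z-x|\Big|\le C\log(1/t) \tag{3.1}$$

*for all $z\in D(4)$ with $\operatorname{dist}(z,X)\ge t$.*

**Proof.** Subdivide $[-8,8)^2$ dyadically, stopping when the side lies in $(t/6,t/3]$. There are $O(\log(1/t))$ levels. Write $h_Q$ and $c_Q$ for the side and center of a square $Q$.

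Starting from the smallest squares, pair as many still unpaired points as possible inside each square. All points end up paired, and each square contains at most one point whose partner lies outside it.

For a pair $\pi=(x,x')$, a square $Q$ containing both points, and $l\ge1$, define

$$a_{Q,l,\pi}=\frac1l\left[\Big(\frac{x-c_Q}{h_Q}\Big)^l-\Big(\frac{x'-c_Q}{h_Q}\Big)^l\right].$$

Put $a_{Q,l,\pi}=0$ for all other $Q$. If $Q_\pi$ is the smallest square containing the pair, then

$$|a_{Q,l,\pi}|\le\sqrt2\,\frac{h_{Q_\pi}}{h_Q}\,2^{-(l-1)/2}.$$

For each $\pi$, the absolute values of the real and imaginary parts therefore sum to at most 14 over all $Q$ and $l$.

The Beck–Fiala theorem [18] states that a real matrix whose columns have 1-norm at most $\Delta$ maps some vector of signs to a vector with entries of modulus at most $2\Delta$. The signs can be found in polynomial time. Apply it to the real and imaginary rows with $l\le2\log_2|X|$. For larger $l$, any signed row sum has modulus at most $|X|2^{-l/2}<1$. We obtain signs $\varepsilon_\pi$ with

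$$\Big|\sum_\pi\varepsilon_\pi a_{Q,l,\pi}\Big|\le40\qquad\text{for all }Q,l. \tag{3.2}$$

Put $x$ in $X_+$ and $x'$ in $X_-$ if $\varepsilon_\pi=1$, and reverse them otherwise.

Fix $z$ as in the statement. Call $Q$ *far* if $|z-c_Q|\ge2h_Q$. The root square is not far, and every smallest square meeting $X$ is far. Hence the maximal far squares partition $X$. The parent of a maximal far square is not far, so there are $O(1)$ such squares per level.

For a pair inside a maximal far square $Q$,

$$\log|z-x|-\log|z-x'|=-\operatorname{Re}\sum_{l\ge1}\Big(\frac{h_Q}{z-c_Q}\Big)^l a_{Q,l,\pi}.$$

By (3.2), the signed sum over all pairs inside $Q$ has modulus at most 40. These pairs contribute $O(\log(1/t))$ in total.

Each maximal far square contains at most one point of the remaining pairs, so there are $O(\log(1/t))$ such pairs. If the points of one of them are at distances $r\le r'$ from $z$, its contribution has modulus

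$$\log\frac{r'}r\le\log10+\int_t^1\mathbf 1\{r\le s,\ 10s<r'\}\,\frac{ds}s .$$

For $t\le s\le1$, the disc of radius $s$ about $z$ is covered by at most four dyadic squares with side in $[2s,4s)$. They lie within distance $7s$ of $z$, and each contains at most one point with an outside partner. Thus at most four pairs contribute to the integrand for any $s$. Summing over the remaining pairs proves (3.1). $\square$

For $0<\rho\le1$, call a nonempty compact set *$\rho$-thick* if it is a union of closed discs of radius $\rho$. Let $K$ be such a set and let $p\in\mathbb P_m$. The growth bound for a polynomial outside a disc, followed by Cauchy's estimate, gives

$$\begin{aligned}
|p(z)|&\le \mathrm e\,\|p\|_K &&\text{if }\operatorname{dist}(z,K)\le\rho/m,\\
|p'(z)|&\le(6m/\rho)\|p\|_K &&\text{if }\operatorname{dist}(z,K)\le\rho/(2m).
\end{aligned} \tag{3.3}$$

**Theorem 1.** *Let $K\subset D(3)$ be $\rho$-thick, let $m\ge2$ be a power of two, and put $H_0=\exp(C\log m\,\log(m/\rho))$ with a sufficiently large $C$. There are $\theta_1,\dots,\theta_m\in K$ and $c\in[\rho,6]$ such that:*

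*(i) $\|q_l/q_i\|_K\le H_0$ for $0\le i\le l\le m$;*

*(ii) $\|y(p)\|_1\le H_0\|p\|_K$ for all $p\in\mathbb P_m$.*

*Moreover, the following doubling property holds.*

*(iii) Let $K'\subset D(3)$ and $G\ge1$. If $\|p\|_{K'}\le G\|p\|_K$ for all $p\in\mathbb P_{m/2}$, then $\|p\|_{K'}\le H_0G^2\|p\|_K$ for all $p\in\mathbb P_m$.*

**Proof.** *Choice of the points.* Choose $x_1,\dots,x_m\in K$ whose Lagrange polynomials satisfy $\|\ell_i\|_K\le2$. Points maximizing the modulus of the Vandermonde determinant have this property. Put

$$F(z)=\prod_i(z-x_i),\qquad c=\|F\|_K^{1/m},\qquad f=F/c^m .$$

Since $K$ contains a disc of radius $\rho$ and lies in $D(3)$, we have $\rho\le c\le6$. From $f(z)=f'(x_i)(z-x_i)\ell_i(z)$ and $\|f\|_K=1$, we get $|f'(x_i)|\ge1/12$.

Set $t=\rho/(50m)$. By (3.3), $|\ell_i(z)-1|<1/2$ when $|z-x_i|\le2t$. No other node lies in this disc. The circles $\Gamma_i=\{|z-x_i|=t\}$ are therefore disjoint and at distance at least $t$ from every node, and

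$$t/24\le|f|\le\mathrm e\qquad\text{on }\Gamma_i . \tag{3.4}$$

*Choice of the order.* Split the nodes by Lemma 1, split each half again, and continue down to single points. List them as $\theta_1,\dots,\theta_m$, always placing one half before the other. Then $q_m=f$.

Let $B$ be the right-hand side of (3.1), and fix $z\in D(4)$ at distance at least $t$ from the nodes. The average of $\log|z-x|$ over a block of size $2^a$ differs from its average over the parent block by at most $B/2^{a+1}$. It therefore differs from the overall average by at most $B/2^a$. A proper initial segment of the list is a union of at most $\log_2m$ blocks. With $L=B\log_2m$, it follows that

$$\Big|\log|q_j(z)|-\frac jm\log|f(z)|\Big|\le L,\qquad 0\le j\le m. \tag{3.5}$$

*Proof of (i).* By (3.5), $|q_l/q_i|\le\mathrm e^{2L}$ at points of $K$ outside the circles. On the circles, (3.4) and (3.5) give the bound $\mathrm e^{2L+1}$. The maximum principle extends this bound to their interiors.

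*Proof of (ii).* For $j<m$, the contour formula for divided differences gives

$$y_j=\sum_{i=1}^m\frac1{2\pi\mathrm i}\oint_{\Gamma_i}\frac{p(z)}{c\,q_{j+1}(z)}\,dz .$$

On each circle, $|p|\le\mathrm e\|p\|_K$ and $|q_{j+1}|\ge\mathrm e^{-L}t/24$. Hence

$$|y_j|\le24m\,\mathrm e^{L+1}\rho^{-1}\|p\|_K .$$

To bound $y_m$, evaluate the expansion of $p$ at a point of $K$ where $|q_m|=1$ and use (i). Altogether, $\|y(p)\|_1\le Cm^2\rho^{-1}\mathrm e^{3L}\|p\|_K$.

*Proof of (iii).* Let $z\in K'$. If $z$ is within distance $t$ of a node, (3.3) suffices. Otherwise the hypothesis gives $|q_{m/2}(z)|\le G\mathrm e^{2L+1}$. By (3.5),

$$|f(z)|\le G^2\mathrm e^{6L+2},\qquad |q_j(z)|\le G^2\mathrm e^{7L+2}\quad(0\le j\le m).$$

Expand $p$ and use the coefficient bound just proved. All the constants obtained are at most $H_0$. $\square$

### 3.2. The main algorithm and its implementation

If the pseudospectrum were known, we could apply Theorem 1 to a small neighborhood of it. Instead we learn a substitute. By Theorem 1(iii), a set that is adequate for degree $m/2$ remains usable for degree $m$, with a worse constant. One sweep of length $m$ from a random vector then shrinks the set and restores the original constant.

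The inputs are an integer $k\ge2$ and numbers $\delta,\varphi\in(0,1/2]$. With a sufficiently large absolute constant $C_0$, put

$$J=\lceil\log_2k\rceil,\quad \rho=\frac{\delta}{2J},\quad \tau=\frac{\rho\varphi}{50J},\quad H=\Big(\frac{nk}{\delta\varphi}\Big)^{C_0J},\quad \xi=H^{-6}. \tag{3.6}$$

**Algorithm 2** (*A four-vector extrapolation algorithm*).

1. Draw the sketch $S$ and, independently, a standard complex Gaussian vector $g$. Set $K_1=D(3)$.
2. For $j=1,\dots,J-1$, do the following with $m=2^j$.
   - Choose $m$ shifts and a scale for $K_j$ by Theorem 1.
   - Run Algorithm 1 from $g$, obtaining $Y$.
   - For $p\in\mathbb P_m$, define $N(p)=(\|Yy(p)\|^2+\xi^2\|y(p)\|^2)^{1/2}$.
   - Set
   $$Z=\{z\in D(2):|p(z)|\le N(p)/\tau\ \text{ for all }p\in\mathbb P_m\},\qquad K_{j+1}=Z+D(\rho).$$
   If $Z$ is empty, stop and return zero.
3. Choose $2^J$ shifts and a scale for $K_J$ by Theorem 1. Run the first $k$ steps of Algorithm 1 from $b$, obtaining $Y$.
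4. Let $T$ be the $(k+1)\times k$ bidiagonal matrix representing multiplication by $z$, according to $zq_i=\theta_{i+1}q_i+cq_{i+1}$. Let $e_0=(1,0,\dots,0)^T$. Find the minimizer $\hat y\in\mathbb C^k$ of
$$\Phi(y)=\big(\|Y(e_0-Ty)\|^2+\xi^2\|y\|^2\big)^{1/2}.$$
5. Repeat the sweep from $b$, accumulating $x=\sum_{i=0}^{k-1}\hat y_iv_i$. Return $x$.

We now account for the cost.

*Long vectors.* We store $b$, $g$ and the two vectors of the sweep. In Step 5, $x$ overwrites $g$. The number of products with $M$ is at most $(2^J-2)+k+(k-1)<4k$. All other work on long vectors takes $O(nk)$ operations.

*The set $Z$.* With the row vector $q(z)=(q_0(z),\dots,q_m(z))$, the test in Step 2 is

$$q(z)(Y^*Y+\xi^2I)^{-1}q(z)^*\le\tau^{-2}.$$

This is one polynomial inequality of degree at most $2m$ in two real variables.

*The shifts.* Start with $m$ equally spaced points on a circle of radius $\rho$ in $K_j$. Whenever $|\ell_i(z)|>2$ for some $z\in K_j$, replace $x_i$ by $z$. Each exchange at least doubles the modulus of the Vandermonde determinant, so there are $O(m^2\log(6/\rho))$ exchanges.

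Finding these points, and computing $c$, are semialgebraic problems of degree $O(m)$ in a fixed number of variables. Each takes $m^{O(1)}$ arithmetic operations and univariate root extractions [24]. The ordering in Lemma 1 also takes polynomial time.

The sketches occupy $O(k^3/\varphi)$ scalars. In total, the scalar work and storage are polynomial in $k$, $1/\varphi$ and $\log(n/\delta)$. The method saves storage when $n$ is large compared with this overhead.

### 3.3. Convergence analysis

We choose $C_0$ so that $H$ exceeds the constant $H_0$ of Theorem 1 for all $m\le2^J$. We also let $H$ exceed each factor below that is bounded by a fixed power of $nk/(\delta\varphi)$. Only finitely many such expressions occur. Throughout this subsection,

$$u\le H^{-22J}. \tag{3.7}$$

We first record a form of the standard resolvent bound.

**Lemma 2.** *For $0<\eta\le1$ and every polynomial $p$,*

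$$\|p(M)\|\le\frac{C}{\rho\eta}\,\|p\|_{\Lambda_\eta+D(\rho/2)} .$$

**Proof.** Take the union of all closed squares in a grid of side $\rho/4$ that meet $\Lambda_\eta$. It contains $\Lambda_\eta$ in its interior and lies in $\Lambda_\eta+D(\rho/2)$. Its boundary has length at most $C/\rho$, and the resolvent norm there is less than $1/\eta$. Apply Cauchy's formula. $\square$

For $1\le j\le J$, define

$$\eta_j=H^{-11(j-1)},\qquad \Omega_j=\Lambda_{\delta/2}+D(j\rho).$$

Each $\Omega_j$ is $\rho$-thick and is contained in $\Lambda_\delta$.

Fix a maximal $\rho/2$-separated subset $\mathcal N_j$ of $\Lambda_{\eta_j}$. It has at most $81/\rho^2$ points. For each $z\in\mathcal N_j$, fix a unit vector $w_{j,z}$ with $\|w_{j,z}^*(M-zI)\|\le\eta_j$. These choices do not depend on $g$ or $S$.

Let $\mathcal E$ be the event that the following three statements hold:

- $\|g\|^2\le3n/\varphi$;
- $|w_{j,z}^*g|\ge3\tau$ for all $j$ and all $z\in\mathcal N_j$;
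- (2.2) holds on the span of $M^ig$ and $M^ib$, $0\le i\le k$.

The first fails with probability at most $\varphi/3$, by Markov's inequality. The second fails with probability at most $81J\rho^{-2}\cdot9\tau^2\le\varphi/3$. Conditioning on $g$ shows that the third fails with probability at most $\varphi/3$. Thus $\Pr(\mathcal E)\ge1-\varphi$. The event involves only exact Krylov subspaces, so rounding errors cannot affect it.

**Proposition 2.** *On $\mathcal E$, Algorithm 2 does not stop in Step 2, and the following hold for $1\le j\le J$:*

$$\Lambda_{\eta_j}+D(\rho/2)\subset K_j, \tag{3.8}$$

$$\|p\|_{K_j}\le H\|p\|_{\Omega_j}\qquad(p\in\mathbb P_{2^{j-1}}). \tag{3.9}$$

*The basis constructed on $K_j$, with $m=2^j$, satisfies*

$$\|y(p)\|_1\le H^4\|p\|_{\Omega_j}\qquad(p\in\mathbb P_m). \tag{3.10}$$

*For a sweep of at most $m$ steps from $w\in\{g,b\}$, let $V$ have the exact columns $q_i(M)w$. The computed vectors and sketches satisfy*

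$$\|v_i-q_i(M)w\|\le H^{-17}\|w\|,\qquad \|Y-SV\|\le H^{-16}. \tag{3.11}$$

**Proof.** For $j=1$, (3.8) holds because $\Lambda_1\subset D(2)$. The set $\Omega_1$ contains a disc of radius $\delta/2$ centered in $D(1)$. Hence linear polynomials satisfy $\|p\|_{D(3)}\le(8/\delta)\|p\|_{\Omega_1}$, which gives (3.9).

Assume (3.8) and (3.9) at stage $j$. We derive (3.10) and (3.11), and then, if $j<J$, the two hypotheses at stage $j+1$.

*Step 1: coefficients.* Apply Theorem 1(iii) with $K=\Omega_j$, $K'=K_j$ and $G=H$. This gives $\|p\|_{K_j}\le H^3\|p\|_{\Omega_j}$ on $\mathbb P_m$. Theorem 1(ii), applied to $K_j$, now gives (3.10).

*Step 2: rounding errors.* By (3.8), Theorem 1(i) and Lemma 2,

$$\|(q_l/q_i)(M)\|\le\beta:=H^2/\eta_j\qquad(0\le i\le l\le m). \tag{3.12}$$

Let $f_i$ be the error committed in forming $v_i$. Since $|\theta_i|\le3$ and $c\ge\rho$, we have $\|f_0\|\le u\|w\|$ and $\|f_i\|\le6u\|v_{i-1}\|/\rho$ for $i\ge1$. Also,

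$$v_l-q_l(M)w=\sum_{i=0}^l(q_l/q_i)(M)f_i .$$

If $\|v_i\|\le2\beta\|w\|$ for all $i<l$, this difference has norm at most

$$13m\rho^{-1}\beta^2u\|w\|\le H^5\eta_j^{-2}u\|w\|\le H^{-17}\|w\|,$$

where we used (3.7). It follows that $\|v_l\|\le2\beta\|w\|$. Induction on $l$ proves the first part of (3.11).

Each column of $Y-SV$ has norm at most $(\sqrt n\,H^{-17}+2u\beta)\|w\|$. Since $u\beta\le H^{-20}$, the second part follows.

*Step 3: the norm $N$.* From now on, let $j<J$ and $w=g$. Then $m\le k$. By (2.2) and (3.11), every $p\in\mathbb P_m$ satisfies

$$\|p(M)g\|\le2N(p),\qquad N(p)\le\tfrac54\|p(M)g\|+2\xi\|y(p)\|. \tag{3.13}$$

Lemma 2 with $\eta=\delta/2$, together with (3.10), yields

$$\frac{N(p)}\tau\le\frac1\tau\Big(\frac{C\|g\|}{\rho\delta}+2H^{-2}\Big)\|p\|_{\Omega_j}\le H\|p\|_{\Omega_j}. \tag{3.14}$$

The small factor $\xi$ has absorbed the loss caused by doubling the degree.

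*Step 4: the new set is large enough.* Let $z\in\mathcal N_{j+1}$ and $a=w_{j+1,z}$. Put $d_i=a^*q_i(M)g-q_i(z)a^*g$. Then $d_0=0$ and

$$d_i=\frac{z-\theta_i}{c}\,d_{i-1}+\frac1c\,a^*(M-zI)q_{i-1}(M)g .$$

Consequently,

$$d_l=\frac1c\sum_{i=1}^l(q_l/q_i)(z)\,a^*(M-zI)q_{i-1}(M)g .$$

Since $z\in\Lambda_{\eta_j}\subset K_j$, each scalar factor $(q_l/q_i)(z)$ has modulus at most $H$. By (3.12), the vector $d=(d_0,\dots,d_m)$ satisfies

$$\|d\|\le\sqrt{m+1}\,m\rho^{-1}H\eta_{j+1}\beta\|g\|\le H^4\frac{\eta_{j+1}}{\eta_j}\le\xi .$$

For every $p\in\mathbb P_m$, (3.13) now gives

$$3\tau|p(z)|\le|p(z)\,a^*g|\le\|p(M)g\|+\xi\|y(p)\|\le3N(p).$$

Thus $\mathcal N_{j+1}\subset Z$. In particular $Z$ is nonempty, and $K_{j+1}$ is a $\rho$-thick subset of $D(3)$. Every point of $\Lambda_{\eta_{j+1}}$ is within $\rho/2$ of $\mathcal N_{j+1}$, so (3.8) holds at stage $j+1$.

*Step 5: the new set is small enough.* Let $z\in Z$, $|\zeta|\le\rho$ and $p\in\mathbb P_m$. Apply the definition of $Z$ and (3.14) to $p(\cdot+\zeta)$. This gives

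$$|p(z+\zeta)|\le H\|p(\cdot+\zeta)\|_{\Omega_j}\le H\|p\|_{\Omega_{j+1}},$$

which is (3.9) at stage $j+1$. $\square$

**Remark 2.** Conditions (3.8) and (3.9) are all the accuracy that this form of extrapolation needs. No shift has to approximate an individual eigenvalue. The shifts must come from a set that contains a very small pseudospectrum, and that polynomials of the current degree cannot separate too strongly from a larger one.

We can now prove the main result.

**Theorem 2.** *Let $M\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$ satisfy $\|M\|\le1$ and $\|b\|=1$. Let $k\ge2$ and $\delta,\varphi\in(0,1/2]$. Run Algorithm 2 in the arithmetic model of Section 2, with accuracy (3.7), for which*

$$O\Big(\log^2k\ \log\frac{nk}{\delta\varphi}\Big)$$

*bits suffice. The algorithm stores four long vectors. It uses fewer than $4k$ products with $M$, $O(nk)$ other operations on long vectors, and a number of exact scalar operations polynomial in $k$, $1/\varphi$ and $\log(n/\delta)$. With probability at least $1-\varphi$, its output satisfies*

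$$\|b-Mx\|\le2\gamma_k(\delta)+\delta$$

*for all rounding errors permitted by the model.*

**Proof.** The costs were established in Section 3.2. Assume that $\mathcal E$ holds.

Let $p$ attain (2.1), and put $s(z)=(1-p(z))/z$. We first bound $s$ on $\Omega_J\subset\Lambda_\delta$. If $z\in\Omega_J$ and $|z|\ge\rho/(2k)$, then $|s(z)|\le4k/(\rho\delta)$. If $|z|<\rho/(2k)$, the derivative bound in (3.3) applies along the segment from 0 to $z$ and gives $|s(z)|\le6k/(\rho\delta)$. Hence $\|s\|_{\Omega_J}\le H$. By (3.10), the coefficient vector $y^\circ\in\mathbb C^k$ of $s$ satisfies $\|y^\circ\|\le H^5$.

Let $V=[q_0(M)b,\dots,q_k(M)b]$, and define

$$R(y)=\|V(e_0-Ty)\|=\Big\|b-M\sum_{i<k}y_iq_i(M)b\Big\| .$$

Then $R(y^\circ)=\gamma_k(\delta)$.

Since $\Phi(\hat y)\le\Phi(0)\le2$, we have $\|\hat y\|\le2H^6$. Also $\|T\|\le9$. For both $y=\hat y$ and $y=y^\circ$, (3.11) therefore gives

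$$\|(Y-SV)(e_0-Ty)\|\le H^{-9}.$$

Using (2.2) and the minimality of $\hat y$, we obtain

$$\begin{aligned}
R(\hat y)&\le\tfrac43\big(\Phi(\hat y)+H^{-9}\big)\le\tfrac43\big(\Phi(y^\circ)+H^{-9}\big)\\
&\le\tfrac43\big(\tfrac54\gamma_k(\delta)+H^{-1}+2H^{-9}\big)\le\tfrac53\gamma_k(\delta)+2H^{-1}.
\end{aligned}$$

It remains to account for Step 5. Its rounding errors need not agree with those of Step 3, since (3.11) holds for every sweep. The errors in the accumulation total at most $2ku\sum_i|\hat y_i|\|v_i\|$. We have $\|\hat y\|_1\le H^7$ and $\|v_i\|\le2\beta$, with $\beta=H^2/\eta_J$. Hence

$$\Big\|x-\sum_{i<k}\hat y_iq_i(M)b\Big\|\le H^7\big(H^{-17}+4ku\beta\big)\le H^{-9}.$$

Because $\|M\|\le1$, it follows that

$$\|b-Mx\|\le\tfrac53\gamma_k(\delta)+3H^{-1}\le2\gamma_k(\delta)+\delta.\qquad\square$$

## 4. Application to PageRank

The PageRank vector solves $(I-\alpha P)x=(1-\alpha)v$. Started from $v$, the power method, polynomial extrapolation and restarted Arnoldi methods all produce vectors of the form $p(A)v$. Scaling such a vector to have sum one amounts to imposing $p(1)=1$.

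**Corollary 1.** *Let $A$ be any Google matrix (1.1). Let $k\ge2$, $0<\varphi\le1/2$ and $0<\delta\le(1-\alpha)/\sqrt n$. Let $\mathcal Q$ be the set of $p\in\mathbb P_k$ with $p(1)=1$ and $|p|\le1/\delta$ on $\Lambda_\delta(\alpha P)$. In the model of Section 2, four long vectors and fewer than $4(k+1)$ products with $P$ suffice to compute an $x$ such that, with probability at least $1-\varphi$,*

$$\|(1-\alpha)v-(I-\alpha P)x\|\le2\min_{p\in\mathcal Q}\|(A-I)p(A)v\|+\delta . \tag{4.1}$$

*The word length and scalar work obey the bounds of Theorem 2. The set $\mathcal Q$ contains every $p\in\mathbb P_k$ with $p(1)=1$ and $\|p\|_{D(1)}\le1/\delta$.*

**Proof.** Let $z\in\Lambda_\delta(\alpha P)$, and choose a unit vector $w$ with $\|(zI-\alpha P)w\|\le\delta$. Then

$$(|z|-\alpha)\|w\|_1\le\sqrt n\,\delta\le1-\alpha .$$

Since $\|w\|_1\ge1$, we get $|z|\le1$. This proves the last assertion.

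Apply Theorem 2 with degree $k+1$ to

$$M=\frac{I-\alpha P}{2\sqrt n},\qquad b=\frac v{\|v\|},\qquad \delta'=\frac{\delta(1-\alpha)}{2\sqrt n}.$$

Here $\|M\|\le1$, because $\|P\|\le\sqrt n$. For $p\in\mathcal Q$, define

$$\psi(\omega)=p(z)\,\frac{z-\alpha}{1-\alpha},\qquad z=1-2\sqrt n\,\omega .$$

Then $\psi(0)=1$ and $|\psi|\le2/(\delta(1-\alpha))\le1/\delta'$ on $\Lambda_{\delta'}(M)$. So $\psi$ is admissible.

The vector $(A-I)v=(\alpha P-\alpha I)v$ has sum zero, and $A$ agrees with $\alpha P$ on the invariant subspace of such vectors. Therefore

$$(1-\alpha)\|v\|\,\psi(M)b=(A-I)p(A)v .$$

Let $x$ be $(1-\alpha)\|v\|/(2\sqrt n)$ times the output of Algorithm 2. Multiplying the bound of Theorem 2 by $(1-\alpha)\|v\|\le1$ gives (4.1). $\square$

Taking the real part of $x$ does not increase the residual. The following examples all concern the same algorithm, which is not told which case applies.

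**Example 1.** The polynomial $z^k$ always belongs to $\mathcal Q$. The residual in (4.1) is thus at most $\delta$ plus twice that of $k$ power steps, for every link matrix and every damping factor.

**Example 2.** Let $\lambda_1,\dots,\lambda_N$ be eigenvalues of $\alpha P$, with repetitions allowed and $N\le k$. The polynomial

$$p(z)=z^{k-N}\prod_{i=1}^N\frac{z-\lambda_i}{1-\lambda_i}$$

is bounded by $(2/(1-\alpha))^N$ on $D(1)$. It belongs to $\mathcal Q$ if, in addition, $\delta\le((1-\alpha)/2)^N$.

For $N=2$, this is the extrapolation with exact eigenvalues assumed in the analysis of [5]. Bound (4.1) competes with it without knowing those eigenvalues. Repeating an eigenvalue according to the size of its largest Jordan block removes its whole generalized eigenspace. Neither the removed nor the remaining eigenvalues need be semisimple.

**Example 3.** For an undirected graph, $P=WD^{-1}$ with $W$ symmetric and $D$ the diagonal matrix of positive degrees. Let $\Delta$ be the ratio of the largest degree to the smallest. By the Bauer–Fike theorem, $\Lambda_\delta(\alpha P)$ lies within $\delta\sqrt\Delta$ of $[-\alpha,\alpha]$.

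If also $\delta\sqrt\Delta\le1-\alpha$, this set lies in the ellipse $|z-\alpha|+|z+\alpha|\le2$. The scaled Chebyshev polynomial $T_k(z/\alpha)/T_k(1/\alpha)$ is bounded by 1 there, so it belongs to $\mathcal Q$. The right-hand side of (4.1) is then at most

$$8\sqrt\Delta\,\big(1+\sqrt{1-\alpha}\big)^{-k}+\delta .$$

Thus the algorithm attains the square-root dependence on $1/(1-\alpha)$ without using the symmetry.

## 5. Conclusion and future work

Extrapolation with four long vectors can compete, for every matrix and right-hand side, with all residual polynomials that are bounded by $1/\delta$ on the $\delta$-pseudospectrum. The price is a factor less than four in matrix-vector products, a factor two and an additive $\delta$ in the residual, a polylogarithmic word length, and scalar work polynomial in the degree. No diagonalizability or accuracy of Ritz values is needed.

The result concerns Algorithm 2 and does not prove convergence of the original algorithm of [5]. It is a theoretical result: we report no experiments, the constants in the word length are large, and rounding errors in the scalar subproblems have not been analyzed.

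Several questions remain. Do $O(\log(nk/\delta))$ bits suffice for a fixed failure probability? Can the semialgebraic search be replaced by a small eigenvalue computation? Finally, how many long vectors are needed, at polylogarithmic precision, to match full GMRES when its polynomial is not admissible?
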